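# Sharp Detection Boundaries for Rank Based Tests of High Dimensional White Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper determines how far rank based tests of high dimensional white noise can be improved under two classes of symmetric non-Gaussian innovations. There are $n$ observations, $p$ series and $K=o(n)$ lags, with $N=Kp^2\to\infty$ and $\log N=o(n)$. The alternatives are linear processes whose relevant coefficient rows are small.

For densities with a Lipschitz logarithm and power tails of index $\gamma<2$, the minimax boundary for detecting a coefficient $b$ is $nJ|b|^\gamma\sim\log N$, where $J$ is an explicit constant. Ranks lose nothing, and for stable laws the boundary is $|b|\sim(\gamma\log N/n)^{1/\gamma}$. For a family of densities with a pole $|y|^{\gamma-1}$, and a coefficient that dominates its row, the boundary has the same form, but for rank tests it rises to $\log N+\frac12\log n$.

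One rank test attains both rank boundaries without knowing the density. It is valid for every sample size and under arbitrary cross-sectional dependence. For fixed $K$, the three families of tests of Chen, Song and Feng have no worst-case power beyond their size at these boundaries.

## 1 Introduction

A white noise test asks whether a series has any dynamics left to model. With $p$ series and $K$ lags there are $N=Kp^2$ lagged pairs to examine, often far more than the number $n$ of observations. Large panels are also seldom Gaussian, which is the usual reason for replacing observations by ranks. It is natural to ask how weak a dependence a rank test can find under such non-Gaussian laws.

For a single series with a regular innovation density, Hallin, Ingenbleek and Puri (1985) constructed locally optimal serial rank tests. Faster parametric rates are known in non-regular models of fixed dimension. See Davis, Knight and Liu (1992) for autoregression with infinite variance, and Ibragimov and Has'minskii (1981) for densities with singularities. Janssen and Mason (1990) studied rank tests in non-regular models with independent observations.

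In high dimension, Chang, Yao and Zhou (2017) used the largest sample correlation, Li et al. (2019) a sum of squared autocovariances, and Tsay (2020) the largest Spearman correlation. Feng, Liu and Ma (2022) showed that $(\log p/n)^{1/2}$ is the minimax order of the largest autocorrelation. Building on Han, Chen and Liu (2017) and Drton, Han and Shi (2020), Chen, Song and Feng (2022) proposed max-type tests from three families: simple linear rank statistics, non-degenerate U-statistics and degenerate U-statistics. Feng (2026) covers sum-type and adaptive versions. Hill (2026) calibrates a max-type test for heavy-tailed predictors.

The optimality theorems of Chen, Song and Feng measure the signal by each test's own rank correlation, and their lower bounds use Gaussian alternatives. They leave open how small a coefficient can be detected under heavy tails, and whether the restriction to ranks has a cost.

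We consider the same testing problem,
$$H_0:\ \varepsilon_1,\dots,\varepsilon_n\in\mathbb R^p\text{ are i.i.d.}\qquad\text{versus}\qquad H_1:\ \text{they are not},$$
against the linear alternatives of Section 2.2. The contributions are as follows.

1. For symmetric innovations with a Lipschitz log-density and power tails of index $\gamma<2$, we find the minimax boundary with its exact constant. Its order is $(\log N/n)^{1/\gamma}$, and a rank test attains it.
2. For a family of symmetric densities with a pole, and a coefficient dominating its row, we prove a lower bound for *all* rank tests. It replaces $\log N$ by $\log N+\frac12\log n$, and the same rank test attains it. The family includes the cubed normal law in the size study of Chen, Song and Feng. Adding signs to the ranks removes the extra term.
3. For fixed $K$ and $p\to\infty$, we show that the three existing families miss the optimal exponent under both classes of innovations.

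We know of no earlier sharp boundary for these high dimensional problems, and of no earlier identification of the term $\frac12\log n$.

Several tools are borrowed. Our statistic has the form of the partial likelihood of Cox (1975). Rank martingales for exchangeability and independence appear in Vovk, Nouretdinov and Gammerman (2003) and Henzi and Law (2024), and Ramdas et al. (2022) discuss the reverse filtration that we use. The power proof uses the variational formula in Nguyen, Wainwright and Jordan (2010). The lower bounds use truncated second moments, as in Ingster and Suslina (2003). Sign-and-rank statistics were studied by Hallin, Vermandele and Werker (2006).

Section 2 defines the tests and states the results, and Section 3 concludes. The proofs are in the supplement that follows the references.

## 2 Rank based tests

### 2.1 Test statistics

Define the ranks and their Cauchy scores by
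$$R_{t,l}=\#\{t'\le n:\varepsilon_{t',l}\le\varepsilon_{t,l}\},\qquad W_{t,l}=-\cot\frac{\pi R_{t,l}}{n+1},$$
and write $R_l,W_l\in\mathbb R^n$ for the corresponding vectors. A *rank test* is any test, possibly randomized, that depends on the data only through $R_1,\dots,R_p$.

For $x,y\in\mathbb R^n$ and a bounded function $g$ on $\mathbb R^2$, put
$$\mathcal E_k(g;x,y)=\prod_{t=1}^{n-k}\frac{\exp g(x_t,y_{t+k})}{t^{-1}\sum_{t'=1}^t\exp g(x_{t'},y_{t+k})}.\tag{2.1}$$

Let $g_1,g_2,\dots$ enumerate the continuous, compactly supported functions that are bilinear on the squares of some dyadic grid and rational at its nodes. Let $w_{rd}=\{r(r+1)d(d+1)\}^{-1}$, and define
$$\mathcal E^{(1)}_{ijk}=\sum_{r,d=1}^n w_{rd}\,\mathcal E_k(g_r;2^dW_i/n,\,W_j),\qquad
\mathcal E^{(2)}_{ijk}(s)=\sum_{r,d=1}^n w_{rd}\,\mathcal E_k(g_r;W_i,\,2^{-d}(R_j-s)).$$
The first statistic magnifies about $2^d$ extreme values of series $i$. The second magnifies about $2^d$ ranks of series $j$ around position $s$.

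Let $\omega_0,\dots,\omega_n$ be probabilities proportional to $(1+|s-n/2|)^{-1}$, and let $S_j=\#\{t:\varepsilon_{t,j}\le0\}$. Summing over $i,j\le p$ and $k\le K$, set
$$M_n^R=\frac1{2N}\sum_{i,j,k}\Big\{\mathcal E^{(1)}_{ijk}+\sum_{s=0}^n\omega_s\mathcal E^{(2)}_{ijk}(s)\Big\},\qquad
M_n^S=\frac1{2N}\sum_{i,j,k}\Big\{\mathcal E^{(1)}_{ijk}+\mathcal E^{(2)}_{ijk}(S_j)\Big\}.$$
For fixed $\alpha\in(0,1)$, we propose the rank test $T^R_\alpha=I(M^R_n\ge1/\alpha)$. For comparison we use the sign-and-rank test $T^S_\alpha=I(M^S_n\ge1/\alpha)$.

**Theorem 1.** *Under $H_0$, each of $T^R_\alpha$ and $T^S_\alpha$ rejects with probability at most $\alpha$, for all $n>K$, all $p$ and every law of $\varepsilon_1$.*

### 2.2 Sparse alternatives

Let $z_{t,l}$, for $t\in\mathbb Z$ and $l\le p$, be i.i.d. with a fixed even density $f$. We assume (C1) and one of (C2) and (C3).

- **(C1)** $p\ge2$, $K=o(n)$ and $\log N=o(n)$.
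- **(C2)** (Heavy tails.) $\log f$ is Lipschitz on $\mathbb R$, and $f(y)\sim c_f|y|^{-1-\gamma}$ as $|y|\to\infty$, where $c_f>0$ and $0<\gamma<2$.
- **(C3)** (A pole.) $f(y)=c_f|y|^{\gamma-1}\exp(-\tau|y|^\kappa)$, where $0<\gamma<1$, $0<\kappa\le1$ and $\tau>0$.

The informative observations are described by two densities $\mu_1,\mu_0$ of infinite mass on a set $\Omega$.

| | $\psi(y)$ | $\Omega$ | $\mu_1(x,y)$ | $\mu_0(x,y)$ |
|---|---|---|---|---|
| (C2) | $c_f\lvert y\rvert^{-1-\gamma}$ | $(\mathbb R\setminus\{0\})\times\mathbb R$ | $\psi(x)f(y-x)$ | $\psi(x)f(y)$ |
| (C3) | $c_f\lvert y\rvert^{\gamma-1}$ | $\mathbb R^2$ | $f(x)\psi(y-x)$ | $f(x)(\psi*f)(y)$ |

Define the information constant
$$J=\int_\Omega\Big(\mu_1\log\frac{\mu_1}{\mu_0}-\mu_1+\mu_0\Big).$$
Lemma 1 shows that $0<J<\infty$.

Under the alternative there are indices $i,j$, possibly equal, such that
$$\varepsilon_{t,l}=z_{t,l}+\sum_{k'\ge1}\sum_{l'=1}^pA_{k'}(l,l')z_{t-k',l'},\qquad l\in\{i,j\}.\tag{2.2}$$
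The other series are arbitrary. The signal is $b=A_k(j,i)$ for some $k\le K$.

Put $\rho_l=\sum_{k',l'}|A_{k'}(l,l')|^\gamma$. Fix any sequence $\eta_n\to0$ with $n\eta_n/\log(nN)\to\infty$, and consider two assumptions.

- **(A1)** The two rows are small: $\max(\rho_i,\rho_j)\le\eta_n$.
- **(A2)** The signal dominates its row: $\rho_j\le(1+\eta_n)|b|^\gamma$.

Let $H_{\rm a}(\Lambda)$ be the set of laws for which some $(i,j,k)$ satisfies (2.2), (A1) and
$$nJ|b|^\gamma\ge\Lambda.$$
Under (C3), and only then, we also require (A2).

**Remark.** An autoregression $\varepsilon_t=A\varepsilon_{t-1}+z_t$ satisfies (A1) if $\max_l\sum_{l'}|A(l,l')|^{\min(\gamma,1)}\le\eta_n/2\le1/2$. Under (C3), its nonzero entries also satisfy (A2) if each row has at most one of them. The same holds for $\varepsilon_t=z_t+Az_{t-1}$.

We write $P^b_{ijk}$ for the model with a single coefficient: $\varepsilon_{t,j}=z_{t,j}+bz_{t-k,i}$, and $\varepsilon_{t,l}=z_{t,l}$ for $l\ne j$.

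Let $\mathcal T_\alpha$ be the set of test sequences whose size is at most $\alpha+o(1)$, uniformly over white noise with independent continuous coordinates. These tests may depend on $f$. Below, $\delta\in(0,1)$ is arbitrary and fixed.

### 2.3 Heavy-tailed innovations

**Theorem 2.** *Suppose (C1) and (C2) hold and $N\to\infty$. Then:*

*(i) $\inf_{P\in H_{\rm a}((1+\delta)\log N)}P(T^R_\alpha=1)\to1$;*

*(ii) every $T\in\mathcal T_\alpha$ satisfies $\inf_{P\in H_{\rm a}((1-\delta)\log N)}P(T=1)\le\alpha+o(1)$.*

At this boundary the information comes from the order of $\log N$ times at which series $i$ is as large as $1/|b|$. Ranks identify those times accurately enough to preserve the constant.

**Example 1 (Stable laws).** Symmetric stable laws of index $\gamma<2$ satisfy (C2) with $J=1/\gamma$, as shown in Section S2. The boundary is
$$|b|\sim(\gamma\log N/n)^{1/\gamma}.$$
For Cauchy innovations it is $\log N/n$.

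### 2.4 Innovations with a pole

We first give the boundary for unrestricted tests.

**Theorem 3.** *Suppose (C1) and (C3) hold.*

*(i) If $\Lambda_n\to\infty$ and $\Lambda_n\ge(1+\delta)\log N$, then $\inf_{P\in H_{\rm a}(\Lambda_n)}P(T^S_\alpha=1)\to1$.*

*(ii) If $N\to\infty$, every $T\in\mathcal T_\alpha$ satisfies $\inf_{P\in H_{\rm a}((1-\delta)\log N)}P(T=1)\le\alpha+o(1)$.*

The next theorem gives the boundary for rank tests. It allows $N$ to stay bounded.

**Theorem 4.** *Suppose (C1) and (C3) hold, and put $\Lambda_n^*=\log N+\frac12\log n$. Then:*

*(i) $\inf_{P\in H_{\rm a}((1+\delta)\Lambda_n^*)}P(T^R_\alpha=1)\to1$;*

*(ii) every rank test $T\in\mathcal T_\alpha$ satisfies $\inf_{P\in H_{\rm a}((1-\delta)\Lambda_n^*)}P(T=1)\le\alpha+o(1)$. This remains true if the infimum is restricted to the models $P^b_{ijk}$ with $nJb^\gamma=(1-\delta)\Lambda_n^*$.*

Here the information lies in the order of $n|b|^\gamma$ observations of series $j$ nearest zero. Their position in the ordered sample is $S_j$, which fluctuates by $\sqrt n$. A rank test must therefore search about $\sqrt n$ positions for each lagged pair, even if it knows $f$.

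**Example 2 (Cubed normal law).** If $w$ is standard normal, then $w^3$ satisfies (C3) with $\gamma=1/3$ and $\kappa=2/3$. For $p\asymp n$ and fixed $K$, the best rank test needs a coefficient $(5/4)^3\approx1.95$ times as large as the best test does. For fixed $p$ and $K$ the loss is unbounded. In that case signs and ranks succeed as soon as $n|b|^{1/3}\to\infty$, while ranks alone need $n|b|^{1/3}$ of order $\log n$.

### 2.5 Simple linear rank statistics and U-statistics

The tests of Chen, Song and Feng (2022) compute one of the following statistics $D_{ijk}$ from the $n'=n-k$ pairs $(\varepsilon_{t,i},\varepsilon_{t+k,j})$. Here $\mathbb E_0$ refers to i.i.d. pairs with independent continuous components.

- (a) $|V-\mathbb E_0V|$, where $V=n'^{-1/2}\sum_t\phi_1\{Q_t/(n'+1)\}\phi_2\{\tilde Q_t/(n'+1)\}$. The scores $\phi_1,\phi_2$ are fixed and Lipschitz, and $Q_t,\tilde Q_t$ are the ranks of the two components.
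- (b) $\sqrt{n'}\,|U-\mathbb E_0U|$, where $U$ is a U-statistic with a fixed bounded rank kernel.
- (c) $\{(n'-1)\max(U,0)\}^{1/2}$, where the kernel is also centered and degenerate under independence.

They reject if $D_{ijk}\ge t_{n,k}$ for some $(i,j,k)$. The thresholds are deterministic and satisfy $t_{n,k}\ge c_0\sqrt{\log N}$ for a constant $c_0>0$. This covers Spearman's rho, Kendall's tau, Hoeffding's $D$, Blum–Kiefer–Rosenblatt's $R$ and $\tau^*$.

Put $\Delta(b)=b^{\min(\gamma,1)}$ if $\gamma\neq1$, and $\Delta(b)=b\log(1/b)$ if $\gamma=1$. Let $P^0$ be the law of $\varepsilon_t=z_t$.

**Theorem 5.** *Suppose (C1) and either (C2) or (C3) hold, $K$ is fixed and $p\to\infty$. Let $T$ be a test of the above form with $\limsup P^0(T=1)<1$. If $b\downarrow0$ and $\Delta(b)=o\{(\log N/n)^{1/2}\}$, then*
$$P^b_{121}(T=1)-P^0(T=1)\to0.$$

With $L=\log N/n$, the results compare as follows.

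| Innovations | Boundary for all tests | Boundary for rank tests | Tests (a)–(c) fail if |
|---|---|---|---|
| Stable, $1<\gamma<2$ | $(\gamma L)^{1/\gamma}$ | the same | $b=o(L^{1/2})$ |
| Cauchy | $L$ | the same | $b\log(1/b)=o(L^{1/2})$ |
| Stable, $\gamma<1$ | $(\gamma L)^{1/\gamma}$ | the same | $b=o(L^{1/(2\gamma)})$ |
| Cubed normal | $(L/J)^3$ | $\{(L+\frac{\log n}{2n})/J\}^3$ | $b=o(L^{3/2})$ |

## 3 Conclusion

Under the two classes of innovations studied here, the detection exponent of the existing max-type rank tests can be improved without giving up ranks. For heavy tails, a rank test reaches the boundary for all tests. For a pole, rank tests stop at $\log N+\frac12\log n$.

The boundaries are first order asymptotic results for symmetric innovations and small coefficient rows. In the case of a pole they also need a dominant coefficient. The test $T^R_\alpha$ is designed to show attainability, and we make no claim about its power in small samples.

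## References

Chang, J., Yao, Q. and Zhou, W. (2017). Testing for high-dimensional white noise using maximum cross-correlations. *Biometrika* 104, 111–127.

Chen, D., Song, F. and Feng, L. (2022). Rank based tests for high dimensional white noise. arXiv:2204.08402.

Cox, D. R. (1975). Partial likelihood. *Biometrika* 62, 269–276.

Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* 40, 145–180.

Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *Ann. Statist.* 48, 3206–3227.

Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

Feng, L., Liu, B. and Ma, Y. (2022). Testing for high-dimensional white noise. arXiv:2211.02964.

Hallin, M., Ingenbleek, J.-F. and Puri, M. L. (1985). Linear serial rank tests for randomness against ARMA alternatives. *Ann. Statist.* 13, 1156–1181.

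Hallin, M., Vermandele, C. and Werker, B. (2006). Serial and nonserial sign-and-rank statistics: asymptotic representation and asymptotic normality. *Ann. Statist.* 34, 254–289.

Han, F., Chen, S. and Liu, H. (2017). Distribution-free tests of independence in high dimensions. *Biometrika* 104, 813–828.

Henzi, A. and Law, M. (2024). A rank-based sequential test of independence. arXiv:2305.13818.

Hill, J. B. (2026). Heterogeneous Fréchet approximations and wild bootstrap for sums of high-dimensional physical dependent heavy tailed random variables. arXiv:2612.03987.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Janssen, A. and Mason, D. M. (1990). *Non-Standard Rank Tests*. Springer.

Li, Z., Lam, C., Yao, J. and Yao, Q. (2019). On testing for high-dimensional white noise. *Ann. Statist.* 47, 3382–3412.

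Nguyen, X., Wainwright, M. J. and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory* 56, 5847–5861.

Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. arXiv:2102.00630.

Tsay, R. S. (2020). Testing serial correlations in high-dimensional time series via extreme value theory. *J. Econometrics* 216, 106–117.

Vovk, V., Nouretdinov, I. and Gammerman, A. (2003). Testing exchangeability on-line. *Proc. 20th ICML*, 768–775.

Zolotarev, V. M. (1986). *One-Dimensional Stable Distributions*. American Mathematical Society.

---

# Supplement: Proof of Theorems

Constants $C$ do not depend on $n$ and may change from line to line. We write $C_c(\Omega)$ for the continuous functions with compact support in $\Omega$.

## S1 Proof of Theorem 1

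Let $\mathcal F_t$ be generated by the multiset $\{\varepsilon_1,\dots,\varepsilon_t\}$ and by $\varepsilon_{t+1},\dots,\varepsilon_n$. Under $H_0$ and given $\mathcal F_t$, the vector $\varepsilon_t$ is a uniform draw from this multiset.

In every use of (2.1), the pair $(x_t,y_t)$ is a function of $\varepsilon_t$ and the unordered full sample, and the function is the same for all $t$. This includes the case $s=S_j$. Hence $y_{t+k}$ and the $t$-th denominator are $\mathcal F_t$-measurable, and the $t$-th factor has conditional mean one. All later factors are $\mathcal F_t$-measurable.

Integrating out the factors in the order $t=1,2,\dots$ gives $\mathbb E\mathcal E_k=1$. So $M^R_n$ and $M^S_n$ have mean at most one, and Markov's inequality applies. $\square$

## S2 The information constant

Let $X,Z$ be independent with density $f$. For $b>0$, let $Y=Z+bX$ have density $f_b$, and put $\ell_b(x,y)=f(y-bx)/f_b(y)$.

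**Lemma 1.** *Under (C2) or (C3), $0<J<\infty$. Let $(X_t,Y_t)$ be independent copies of $(X,Y)$. If $b\to0$ and $m=nb^\gamma\to\infty$, then for every $\epsilon>0$,*
$$\max_{n'\le n}P\Big\{\sum_{t\le n'}\log\ell_b(X_t,Y_t)>(J+\epsilon)m\Big\}\to0.$$

**Proof.** We have $J>0$ because $\mu_1\ne\mu_0$. For $0<q\le1$, put
$$\Psi_q(u)=u^{1+q}-(1+q)u+q\ge0,\qquad J_q=\int\mu_0\Psi_q(\mu_1/\mu_0).$$
As $q\downarrow0$, the function $\Psi_q(u)/q$ decreases to $u\log u-u+1$. Also
$$\Psi_q(u)\le u^{1+q}+1,\qquad\Psi_q(u)\le C(\log u)^2(1+u^2).\tag{S.1}$$

Let $f_*=f$ under (C2) and $f_*=f_b$ under (C3), and put $\ell_*=f(Y-bX)/f_*(Y)$. We claim that for all small $q$, $J_q$ is finite and
$$\mathbb E\ell_*^q-1=\iint f(x)f_*(y)\Psi_q\Big\{\frac{f(y-bx)}{f_*(y)}\Big\}dx\,dy=b^\gamma\{J_q+o(1)\}.\tag{S.2}$$

Given the claim, $J$ is finite and $J_q/q\downarrow J$. Choose $q$ with $J_q/q<J+\epsilon/2$. Chernoff's bound shows that the sum of $n'\le n$ copies of $\log\ell_*$ exceeds $(J+\epsilon/2)m$ with probability $o(1)$, uniformly in $n'$. The remaining factor $\prod_tf_*(Y_t)/f_b(Y_t)$ has mean one, so it exceeds $e^{\epsilon m/2}$ with probability $o(1)$. It therefore suffices to prove the claim.

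*Case (C2).* Put $G(x)=\int f(y)\Psi_q\{f(y-x)/f(y)\}dy$. The Lipschitz condition and (S.1) give $G(x)\le Cx^2$ for $|x|\le1$. Since $f(y)\asymp(1+|y|)^{-1-\gamma}$, for $|x|>1$ we have
$$G(x)\le\mathbb E\{f(Z)/f(Z+x)\}^q\le C|x|^{q(1+\gamma)}.$$
Thus $J_q=\int G\psi<\infty$ when $q(1+\gamma)<\gamma$.

The integral in (S.2) equals $b^\gamma\int G(x)b^{-1-\gamma}f(x/b)dx$. The function $b^{-1-\gamma}f(x/b)$ tends to $\psi(x)$ and is at most $C\psi(x)$. Dominated convergence proves the claim.

*Case (C3).* Put $\psi_b(y)=\psi(y)e^{-\tau|by|^\kappa}$ and $\bar\psi_b=\psi_b*f$. After rescaling $y$, the integral in (S.2) is
$$b^\gamma\iint f(x)\bar\psi_b(y)\Psi_q\{\psi_b(y-x)/\bar\psi_b(y)\}\,dx\,dy.$$
The integrand converges almost everywhere to that of $J_q$. The map $v\mapsto v\Psi_q(u/v)$ is convex. By Jensen's inequality, the integrand is at most $f(x)\mathbb EG_b(x-Z,y-Z)$, where
$$G_b(x,y)=\psi_b(y)\Psi_q(u),\qquad u=\psi_b(y-x)/\psi_b(y).$$

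For $|y|\le2|x|$, use the first bound in (S.1) and the subadditivity of $|\cdot|^\kappa$. For $|y|>2|x|$, use the second bound together with
$$u\le2e^{\tau|bx|^\kappa},\qquad|\log u|\le C|x/y|(1+|by|^\kappa).$$
This gives $G_b(x,y)\le Ce^{2\tau|bx|^\kappa}G_*(x,y)$, where
$$G_*(x,y)=\begin{cases}|y-x|^{(\gamma-1)(1+q)}|y|^{(1-\gamma)q}+|y|^{\gamma-1},&|y|\le2|x|,\\ x^2|y|^{\gamma-3},&|y|>2|x|.\end{cases}$$

If $(1-\gamma)(1+q)<1$, homogeneity gives $\int G_*(x,y)dy=C|x|^\gamma$ with $C<\infty$. For $b^\kappa\le1/4$ we therefore have a dominating function free of $b$, whose integral is
$$C\,\mathbb E\big[|X-Z|^\gamma e^{\tau|X-Z|^\kappa/2}\big]<\infty.$$
Dominated convergence again proves the claim. $\square$

**Calculation for Example 1.** A symmetric stable density of index $\gamma<2$ is smooth and positive, with $f(y)\sim c_f|y|^{-1-\gamma}$ and $f'(y)=O(|y|^{-2-\gamma})$ (Zolotarev, 1986). So (C2) holds and $yf'(y)/f(y)$ is bounded. The domination in case (C2) also gives
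$$J=\lim_{b\downarrow0}b^{-\gamma}\,\mathbb E\{\log f(Z)-\log f(Z+bX)\}.$$
Since $Z+bX$ has the law of $(1+b^\gamma)^{1/\gamma}Z$, the limit is $-\gamma^{-1}\int yf'(y)dy=1/\gamma$.

## S3 Proof of the upper bounds

Take any sequence of laws in $H_{\rm a}(\Lambda_n)$ with $\Lambda_n\to\infty$, and let $(i,j,k,b)$ be the associated signal. Put $\lambda=|b|^\gamma$, $m=n\lambda$ and $\sigma=\operatorname{sign}b$. Then $\lambda\to0$ and $m\to\infty$. Define rescaled observations $X_t,Y_t$, their leading parts $X^0_t,Y^0_t$, and two rates as follows.

| | $X_t$ | $Y_t$ | $X_t^0$ | $Y_t^0$ | $(\lambda_X,\lambda_Y)$ |
|---|---|---|---|---|---|
| (C2) | $b\varepsilon_{t,i}$ | $\varepsilon_{t,j}$ | $bz_{t,i}$ | $z_{t,j}+X^0_{t-k}$ | $(\lambda,1)$ |
| (C3) | $\sigma\varepsilon_{t,i}$ | $\varepsilon_{t,j}/\lvert b\rvert$ | $\sigma z_{t,i}$ | $z_{t,j}/\lvert b\rvert+X^0_{t-k}$ | $(1,\lambda)$ |

Write $\mu_0(x,y)=\mu_X(x)\mu_Y(y)$, with the factors displayed in Section 2.2.

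**Lemma 2.** *The following limits hold in probability.*

*(a) For a fixed interval $I$,*
$$\frac{\#\{t\le n:X_t\in I\}}{n\lambda_X}\to\int_I\mu_X,\qquad\frac{\#\{t\le n:Y_t\in I\}}{n\lambda_Y}\to\int_I\mu_Y.$$
*In the first limit under (C2), $I$ is at positive distance from zero. In the second limit under (C3), $I$ is bounded.*

*(b) For $g\in C_c(\Omega)$,*
$$\frac1m\sum_{t\le n-k}g(X_t,Y_{t+k})\to\int g\mu_1,\qquad\frac1m\sum_{t\le n-k}\frac1t\sum_{t'\le t}g(X_{t'},Y_{t+k})\to\int g\mu_0.$$

**Proof.** Let $\phi,\chi$ be bounded and uniformly continuous, with a common bounded modulus of continuity $\varpi$. Under (C2), let $\phi$ vanish near zero. Under (C3), let $\chi$ have compact support. We first show that
$$\begin{gathered}\mathbb E|\phi(X_t)-\phi(X_t^0)|=o(\lambda_X),\qquad\mathbb E|\chi(Y_t)-\chi(Y^0_t)|=o(\lambda_Y),\\ \mathbb E|\phi(X_t)\chi(Y_{t+k})-\phi(X_t^0)\chi(Y^0_{t+k})|=o(\lambda).\end{gathered}\tag{S.3}$$
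Define the remainders $\xi_t=\varepsilon_{t,i}-z_{t,i}$ and $\zeta_t=\varepsilon_{t+k,j}-z_{t+k,j}-bz_{t,i}$.

Under (C2), $\mathbb E\min(1,v^2Z^2)\le C|v|^\gamma$ for all $v$. Truncate the independent symmetric summands of the remainders at $x$ and apply Chebyshev's inequality. By (A1),
$$P(|\xi_t|>x)+P(|\zeta_t|>x)\le C\eta_nx^{-\gamma},\qquad x>0.$$
For small $\epsilon>0$, splitting on the event $|b\xi_t|>\epsilon$ gives
$$\mathbb E|\phi(X_t)-\phi(X_t^0)|\le C\lambda\{\varpi(\epsilon)+\eta_n\epsilon^{-\gamma}\}.$$
Moreover $\mathbb E\varpi(|\zeta_t|)\to0$, the remainder $\zeta_t$ is independent of $z_{t,i}$, and $\mathbb E|\phi(X_t^0)|\le C\lambda$. These facts give (S.3).

Under (C3), (A1), (A2) and $\gamma<1$ give $\mathbb E|\xi_t|+\mathbb E|\zeta_t/b|\le C\eta_n^{1/\gamma}$. The variable $z_{t+k,j}/|b|$ is independent of $(z_{t,i},\xi_t,\zeta_t)$ and has density at most $\lambda\psi$. Given that triple, each of $Y_{t+k}$ and $Y^0_{t+k}$ therefore falls in the support of $\chi$ with probability at most $C\lambda$. The last expectation in (S.3) is at most
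$$C\lambda\,\mathbb E\{\varpi(|\xi_t|)+\varpi(|\zeta_t/b|)\}=o(\lambda).$$
Taking $\phi=1$ gives the second bound. The first follows from $\mathbb E|\xi_t|\to0$.

In both cases dominated convergence gives
$$\frac{\mathbb E\phi(X^0_t)}{\lambda_X}\to\int\phi\mu_X,\qquad\frac{\mathbb E\chi(Y^0_t)}{\lambda_Y}\to\int\chi\mu_Y,\qquad\frac{\mathbb E\phi(X^0_t)\chi(Y^0_{t+k})}{\lambda}\to\iint\phi(x)\chi(y)\mu_1.$$
The corresponding second moments are $O(\lambda_X)$, $O(\lambda_Y)$ and $O(\lambda)$. In each of these three sequences, terms at distinct times are independent unless the times differ by $k$. Chebyshev's inequality and (S.3) now give laws of large numbers for $\phi(X_t)$, $\chi(Y_t)$ and $\phi(X_t)\chi(Y_{t+k})$. Sandwiching indicators proves (a). Since $k=o(n)$, we also obtain the first limit in (b) for $g(x,y)=\phi(x)\chi(y)$.

For the second limit, Kolmogorov's inequality and (S.3) give
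$$\max_{t\le n}\Big|\sum_{t'\le t}\phi(X_{t'})-t\lambda_X\int\phi\mu_X\Big|=o_P(n\lambda_X).$$
After division by $m$, the terms with $t>\epsilon n$ thus contribute $(1-\epsilon)\int\phi\mu_X\int\chi\mu_Y+o_P(1)$. The other terms have expected absolute contribution $O(\epsilon)$, because one factor is bounded and the other has absolute mean $O(\lambda)$. Let $\epsilon\downarrow0$.

Finally, every $g\in C_c(\Omega)$ is a uniform limit of sums of such products supported in one compact subset of $\Omega$. This proves (b). $\square$

### Proof of Theorems 2(i), 3(i) and 4(i)

It suffices to prove power tending to one along a further subsequence of any subsequence of alternatives. Put $d=\lceil\log_2m\rceil$. We may assume that $\sigma$ is constant and $2^d/m\to\vartheta\in[1,2]$.

Use $(x,y)=(2^dW_i/n,W_j)$ under (C2), and $(x,y)=(W_i,2^{-d}(R_j-S_j))$ under (C3). Expressing ranks through empirical distribution functions gives $x_t=u_n(X_t)$ and $y_t=v_n(Y_t)$, with random monotone functions $u_n,v_n$.

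Let $F$ be the distribution function of $f$. By Lemma 2(a) and $m=o(n)$, these functions converge pointwise in probability to
$$\text{(C2):}\quad u(x)=\frac{\sigma\vartheta\gamma}{\pi c_f}\operatorname{sign}(x)|x|^\gamma,\qquad v(y)=-\cot\pi F(y);$$
$$\text{(C3):}\quad u(x)=-\sigma\cot\pi F(x),\qquad v(y)=\frac1\vartheta\int_0^y\psi*f.$$
Each limit is a homeomorphism of $\mathbb R$, and $(u,v)$ maps $\Omega$ onto itself. Monotonicity makes the convergence locally uniform.

For $g\in C_c(\Omega)$, it follows that $g\circ(u_n,v_n)\to g\circ(u,v)$ uniformly in probability. With probability tending to one, the supports lie in a fixed compact subset of $\Omega$. Applying $\log a\le a-1$ to the denominators of (2.1), and then Lemma 2(b), gives
$$m^{-1}\log\mathcal E_k(g;x,y)\ge\mathcal I\{g\circ(u,v)\}-o_P(1),\qquad\mathcal I(g)=\int g\mu_1-\int(e^g-1)\mu_0.$$

The supremum of $\mathcal I$ over $C_c(\Omega)$ is $J$. Indeed, $\log(\mu_1/\mu_0)$ maximizes the integrand pointwise. One can restrict it to increasing relatively compact sets on which it is bounded, and then approximate boundedly by continuous functions.

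Composition with $(u,v)$ is a bijection of $C_c(\Omega)$. Every member of $C_c(\Omega)$ is a uniform limit of functions $g_r$ supported in one compact subset of $\Omega$. Hence for each $\epsilon>0$ there is a fixed $r$ with
$$P\{\log\mathcal E_k(g_r;x,y)\ge(J-\epsilon)m\}\to1.$$

Since $\log w_{rd}=o(m)$, both $\log M^R_n$ under (C2) and $\log M^S_n$ under (C3) are at least
$$\{J-\epsilon-o_P(1)\}m-\log N.$$
We have $\log N\le Jm/(1+\delta)$, so this diverges for small $\epsilon$. Theorems 2(i) and 3(i) follow.

For Theorem 4(i) we must also bound $\omega_{S_j}$. Under (C3), the signs of $\varepsilon_{t,j}$ and $z_{t,j}$ differ with probability at most
$$C\,\mathbb E|\varepsilon_{t,j}-z_{t,j}|^\gamma\le C\rho_j\le C\lambda.$$
So $|S_j-n/2|=O_P(\sqrt n+m)$. Since $Jm\ge\frac12\log n$,
$$-\log\omega_{S_j}\le\tfrac12\log n+\log m+\log\log n+O_P(1)=\tfrac12\log n+o_P(m).$$
Therefore $\log M^R_n\ge\{J-\epsilon-o_P(1)\}m-\Lambda_n^*$, which diverges for small $\epsilon$. $\square$

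## S4 Proof of the lower bounds

**Lemma 3.** *Let $Q_1,\dots,Q_M$ have densities $L_1,\dots,L_M$ with respect to $Q_0$, and suppose $\mathbb E_{Q_0}L_vL_{v'}=1$ for $v\ne v'$. If $M\to\infty$ and $\max_vQ_v(L_v>M^{1-\epsilon})\to0$ for some $\epsilon>0$, then the total variation distance between $M^{-1}\sum_vQ_v$ and $Q_0$ tends to zero.*

**Proof.** Put $\bar L=M^{-1}\sum_vL_vI(L_v\le M^{1-\epsilon})$. Under $Q_0$ its mean tends to one and its second moment is at most $1+M^{-\epsilon}$. So $\bar L\to1$ in $L^2$. The nonnegative difference $M^{-1}\sum_vL_v-\bar L$ has mean tending to zero. $\square$

From now on, $Q_0$ is the law of an array of independent uniform variables $U_{t,l}$, $t\le n$, $l\le p$. We use the triples $(i,j,k)$ with $i\le p/2<j$ and $k\le K$. There are at least $N/5$ of them. For a copula density $c$, let $Q_{ijk}(c)$ have density
$$L_{ijk}(c)=\prod_{t\le n-k}c(U_{t,i},U_{t+k,j}).$$

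**Lemma 4.** *For two distinct triples and any copula densities $c,c'$, we have $\mathbb E_{Q_0}L_{ijk}(c)L_{i'j'k'}(c')=1$.*

**Proof.** For each factor, draw an edge between its two variables. The graph is a union of two matchings. A cycle, including a double edge, would require $i=i'$ and $j=j'$. Along it, every two steps would change the time index by the same nonzero amount $\pm(k-k')$, which is impossible. The graph is therefore a forest. Integrating a leaf variable removes its factor, because the margins are uniform. Repeating this gives one. $\square$

### Proof of Theorems 2(ii) and 3(ii)

Choose $b>0$ so that $m=nb^\gamma$ satisfies $Jm=(1-\delta)\log N$. Let $c$ be the copula density of $(X,Y)$ in Section S2. Lemmas 1 and 4 verify the hypotheses of Lemma 3 for the laws $Q_{ijk}(c)$. Their average is thus within $o(1)$ of $Q_0$ in total variation. This step uses only $b\to0$, $m\to\infty$ and $\limsup Jm/\log N<1$.

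Apply the quantile function of $f$ to the series with $l\le p/2$, and that of $f_b$ to the others. Then $Q_0$ becomes white noise with independent continuous coordinates. Under the image of $Q_{ijk}(c)$, series $i$ and $j$ have the joint law of $z_{t,i}$ and $z_{t,j}+bz_{t-k,i}$. For large $n$ this image belongs to $H_{\rm a}((1-\delta)\log N)$. The average power of $T$ over these alternatives is at most $\alpha+o(1)$. $\square$

### Proof of Theorem 4(ii)

Now let $Jm=(1-\delta)\Lambda_n^*$, with $m=nb^\gamma$. The ranks have the same law under $P^b_{ijk}$ and $Q_{ijk}(c)$. If $\log N/\log n\to\infty$, the preceding proof applies. Passing to subsequences, we may therefore assume $\log N=O(\log n)$. Then $m\asymp\log n$.

**Step I: confining the dependence to a strip.** Put $\nu=\delta/8$ and $y_n=bn^\nu$. Define $\tilde Y=Z$ if $|Z|>y_n$. Otherwise let $\tilde Y$ be $Z+bX$ reduced modulo $2y_n$ into $(-y_n,y_n]$.

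The copula density $\tilde c(u,v)$ of $(X,\tilde Y)$ equals one outside the strip $|v-\frac12|\le\beta$, where, for large $n$,
$$\beta=P(0<Z\le y_n)\le Cmn^{\nu\gamma-1}\le n^{\nu-1}.$$

Condition on $bX=x$ with $0\le x\le y_n/2$. The densities of $Y$ and $\tilde Y$ compare as follows.

- On $(-y_n+x,y_n)$ they agree.
- On $(-y_n,-y_n+x)$ both are at most $f(y_n/2)$.
- On $|y|>y_n$ they are $f(y-x)$ and $f(y)$. Since $f$ decreases on $(0,\infty)$, their $L^1$ distance there is at most $2xf(y_n/2)$.

Negative $x$ is symmetric. Since $X$ has all moments,
$$n\,d_{TV}\{(X,Y),(X,\tilde Y)\}\le Cnby_n^{\gamma-1}+nP(|X|>n^\nu/2)=Cmn^{-\nu(1-\gamma)}+o(1)\to0.\tag{S.4}$$
Apply this to the $n$ independent pairs $(z_{t-k,i},\varepsilon_{t,j})$. The laws of the ranks under $P^b_{ijk}$ and $Q_{ijk}(\tilde c)$ are then within $o(1)$, uniformly in the triple.

We also need the conclusion of Lemma 1 for $\tilde c$. Let $f_{XY}$ and $\tilde f_{XY}$ be the joint densities of $(X,Y)$ and $(X,\tilde Y)$, and let $\tilde f$ be the density of $\tilde Y$. In the original coordinates,
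$$L_{ijk}(\tilde c)=\prod_t\frac{\tilde f_{XY}}{f_{XY}}\cdot\prod_t\ell_b\cdot\prod_t\frac{f_b}{\tilde f}.$$
Under sampling from $f_{XY}$, with probability tending to one, the first product is at most $e^{\epsilon m}$ by Markov's inequality and the second is at most $e^{(J+\epsilon)m}$ by Lemma 1. By (S.4), both bounds transfer to sampling from $\tilde f_{XY}$. Under that law the third product has mean at most one. Hence, uniformly in the triple,
$$Q_{ijk}(\tilde c)\{\log L_{ijk}(\tilde c)>(J+3\epsilon)m\}\to0.\tag{S.5}$$

**Step II: ranks cannot locate the strip.** For $0\le\theta\le n^{-1/2-\nu}$, put $c_\theta(u,v)=\tilde c(u,v-\theta)$ on the shifted strip $|v-\theta-\frac12|\le\beta$, and $c_\theta=1$ elsewhere. This is a copula density.

Let $G_\theta$ be the increasing bijection of $[0,1]$ that translates $[\frac12-\beta,\frac12+\beta]$ by $\theta$ and is linear on each of the two remaining intervals. If $(U,V)$ has density $\tilde c$, then $(U,G_\theta(V))$ has density $c_\theta$ on the shifted strip and $1+O(\theta)$ off it. Its squared Hellinger distance from $c_\theta$ is $O(\theta^2)$. For $n$ independent copies, the total variation distance is therefore $O(\sqrt n\,\theta)=O(n^{-\nu})$.

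Applying $G_\theta$ to all of series $j$ changes no rank. Together with Step I, this shows that the power of a rank test at $P^b_{ijk}$ differs by $o(1)$ from its power at $Q_{ijk}(c_\theta)$, uniformly in $(i,j,k,\theta)$.

**Step III: averaging over positions.** Let $\theta$ range over the multiples of $2n^{\nu-1}$ in $[0,n^{-1/2-\nu}]$. Different strips have disjoint interiors, so
$$\int c_\theta c_{\theta'}=1+\int(c_\theta-1)(c_{\theta'}-1)=1,\qquad\theta\ne\theta'.$$
With Lemma 4, this shows that the product of any two distinct densities $L_{ijk}(c_\theta)$ has $Q_0$-mean one. Their number $M$ is at least $Nn^{1/2-2\nu}/10$, so
$$\log M\ge\{1-\delta/2-o(1)\}\Lambda_n^*.$$

The law of $L_{ijk}(c_\theta)$ under $Q_{ijk}(c_\theta)$ does not depend on $\theta$. Since $Jm=(1-\delta)\Lambda_n^*$, the bound (S.5) with small $\epsilon$ verifies the remaining hypothesis of Lemma 3.

The average power of $T$ over the laws $Q_{ijk}(c_\theta)$ is therefore at most $\alpha+o(1)$. By Step II, so is its average power over the laws $P^b_{ijk}$. $\square$

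## S5 Proof of Theorem 5

Build $P^0$ and $P^b_{121}$ from the same innovations. The statistics not involving series 2 then coincide. It suffices to show that, under either law, the probability that some statistic involving series 2 reaches its threshold tends to zero.

Let $q_k=P^0(D_{ijk}\ge t_{n,k})$ for $i\neq j$. Fix $k$. Under $P^0$ these events, over $i\le p/2<j$, are pairwise independent: given a shared series, the two relative rank permutations are independent and uniform. Chebyshev's inequality gives
$$P^0(T=0)\le\frac1{q_k\lfloor p^2/4\rfloor},$$
so $q_k=O(p^{-2})$.

Under both laws, series 2 is i.i.d. and independent of every series $l\ge3$. The statistics pairing it with such a series therefore contribute probability $O(1/p)$.

It remains to treat the $4K$ statistics with $i,j\in\{1,2\}$. We show that under either law
$$D_{ijk}=O_P\{1+\sqrt n\,\Delta(b)\},\tag{S.6}$$
which is $o_P(\sqrt{\log N})$.

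The total variation distance between $f(\cdot-x)$ and $f$ is at most $C\min(1,|x|)$ under (C2), and at most $C|x|^\gamma$ under (C3). Its mean at $x=bX$ is $O(\Delta)$, where $\Delta=\Delta(b)$.

The pairs $(\varepsilon_{t,i},\varepsilon_{t+k,j})$ form a stationary $(K+1)$-dependent sequence. Let $\Pi$ be their common law and $\Pi_0$ the product of its margins. These agree unless $(i,j,k)=(1,2,1)$. In every case $\Pi\ll\Pi_0$ and $d_{TV}(\Pi,\Pi_0)=O(\Delta)$.

For family (a), each of the two series is i.i.d. By the Dvoretzky–Kiefer–Wolfowitz inequality and the Lipschitz condition, replacing normalized ranks by the true distribution functions changes $V$ by $O_P(1)$. The resulting sum has variance $O(1)$ and mean $\mathbb E_0V+O(1+\sqrt n\Delta)$. This gives (S.6).

For families (b) and (c), symmetrize the kernel $h$ and take its Hoeffding decomposition under $\Pi$. Let $\bar h$ be the constant term, and let $U^{(l)}$ be the U-statistic of the canonical kernel $h^{(l)}$ of order $l$.

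A term in $\mathbb E(U^{(l)})^2$ vanishes if one of its $2l$ time indices is more than $K+1$ away from all the others. Only $O(n^l)$ terms remain. Thus
$$U=\bar h+O_P\big(n^{-1/2}\|h^{(1)}\|_{L^\infty(\Pi)}+n^{-1}\big).$$
Boundedness of $h$ gives $\bar h=\mathbb E_0U+O(\Delta)$, which proves (S.6) for (b).

For (c), expand the product measures using $\Pi=\Pi_0+(\Pi-\Pi_0)$. Centering and degeneracy under $\Pi_0$ give $\bar h=O(\Delta^2)$ and $\|h^{(1)}\|_{L^\infty(\Pi)}=O(\Delta)$. Hence $nU=O_P(1+n\Delta^2)$, which proves (S.6) for (c). $\square$
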